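# Covering Pareto Sets by Sampling: How Many Test Points per Box?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling algorithm of Dellnitz, Schütze, and Hestermeyer subdivides boxes and permanently discards every box without a nondominated test point. We study when it loses Pareto points, for $k\le n$ smooth objectives in $n$ variables and $m$ independent uniform test points per box. Near a nondegenerate interior Pareto point with $s$ positive Kuhn–Tucker multipliers, the answer is governed by $\gamma=(m-1)(s-1)$. If $\gamma>0$, the limit set agrees locally with the Pareto set except with probability $O(\delta^\gamma)$, where $\delta$ is the initial box size, and this exponent is sharp. If $\gamma=0$, Pareto points are lost almost surely, for almost every position of the grid. For strongly convex problems whose Pareto set is interior and satisfies a rank condition, two test points and a small safeguard at the individual minimizers give convergence to the entire Pareto set, with probability tending to one as $\delta\to0$. In contrast, for every $m$, using the same pattern of $m$ points in all boxes fails on an open set of strongly convex bicriteria problems.

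**Key Words.** Multiobjective optimization, Pareto sets, subdivision techniques, random sampling.

## 1. Introduction

In many applications, several objectives $f_1,\dots,f_k:\mathbb R^n\to\mathbb R$ have to be minimized, and nothing but their values is available. For this situation, Dellnitz, Schütze, and Hestermeyer (Ref. 1, Algorithm 4.3) proposed the *sampling algorithm*. It subdivides a collection of boxes, evaluates the objectives at some test points in each box, and keeps the boxes which contain a nondominated test point. Related algorithms and extensions can be found in Refs. 2–5.

The method uses no bounds, and a discarded box never returns. The authors of Ref. 1 justify this by the observation that the selection becomes more robust as $k$ grows. Their convergence results, however, concern a different, gradient-based scheme. Thus, it is natural to ask whether a fixed number of test points per box can carry the Pareto set through infinitely many selection steps and, if so, how large this number has to be.

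The guarantees for partition methods that we know of use additional information or additional sampling. Branch and bound methods rely on lower bounds (Ref. 6), and optimistic methods return to cells which they have passed over (Ref. 7). Closest to our question is the probabilistic branch and bound method of Huang and Zabinsky (Ref. 8), which has the same selection rule. With sample sizes growing from step to step, they show that the retained region intersects a set of nearly optimal points with high probability. Their asymptotic result on retaining the whole Pareto set requires continued sampling of the discarded regions. They also observe numerically that edges of the front can be pruned.

In this article, we treat a fixed number $m$ of independent uniform test points per box, for smooth objectives and $k\le n$. The mechanism is the following. Consider a nondegenerate interior Pareto point with $s$ positive multipliers. A test point at distance $\delta$ from it misses optimality for the corresponding $s$ objectives only by $O(\delta^2)$. A competitor must therefore match it in $s-1$ objectives to within $O(\delta^2)$, which happens with probability about $\delta^{s-1}$. A box of size $\delta$ is then lost with probability about $\delta^{m(s-1)}$, and about $\delta^{-(s-1)}$ boxes are in this situation. We prove that the resulting exponent

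$$\gamma=(m-1)(s-1)$$

is the correct one. No convexity is needed for this local result.

In particular, for $s\ge2$, two test points suffice with high probability on a fine initial grid, whatever the dimension $n$. For almost every position of the grid, one test point does not suffice, and for $s=1$ no fixed number does. This confirms the observation of Ref. 1 where all multipliers are positive. It also shows its limits: for the strongly convex problems of Section 4, the global failure probability away from the individual minimizers has exponent $m-1$ for every $k\ge2$.

Our geometric tool is the fold structure of Pareto sets, which belongs to the singularity approach of Smale (Ref. 9; see also Ref. 10). Our probabilistic tool is a two-sided comparison of the algorithm with removal processes that are independent from level to level, in the spirit of fat fractal percolation (Ref. 11).

The article is organized as follows. In Section 2, we describe the local geometry and the algorithm. In Section 3, we estimate the probability of losing a box and prove the main theorem. In Section 4, we derive global convergence results and discuss boundary points and common test patterns. Section 5 contains two examples.

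## 2. Theoretical Background

Throughout, $F=(f_1,\dots,f_k):\mathbb R^n\to\mathbb R^k$ is of class $C^\infty$, $k\le n$, and $Q=[0,1]^n$. Inequalities between vectors are meant componentwise. The letters $c,C$ denote positive constants. They may depend on $F$, on $m$, and on chosen points and neighborhoods, but not on the depth or the position of the grid.

### 2.1. Nondegenerate Pareto Points

**Dominance and Multipliers.** A point $y$ *dominates* $x$ if $F(y)\le F(x)$ and $F(y)\ne F(x)$. It dominates $x$ *strictly* if $F(y)<F(x)$. The *Pareto set* $\mathcal P$ consists of the points of $Q$ which no point of $Q$ dominates. A point $x$ is *substationary* if

$$\sum_{i=1}^k\alpha_i\nabla f_i(x)=0\quad\text{for some }\alpha\ge0\text{ with }\sum_{i=1}^k\alpha_i=1. \tag{1}$$

By Gordan's theorem of the alternative, at every other point there is a direction $\nu$ with $DF(x)\nu<0$. Hence, Pareto points in the interior of $Q$ are substationary.

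**Definition 2.1.** A Pareto point $p\in\operatorname{int}Q$ is *nondegenerate* if the following conditions hold.

(N1) If $x\in Q$ and $F(x)\le F(p)$, then $x=p$.

(N2) $DF(p)$ has rank $k-1$, so that the multiplier $\alpha$ in (1) is unique.

(N3) The Hessian of $\alpha^TF$ at $p$ is positive definite on $\{\nu:\nabla f_i(p)^T\nu=0\text{ whenever }\alpha_i>0\}$.

The number $s$ of positive components of $\alpha$ is called the *order* of $p$.

**Local Coordinates.** Given such a point, we number the objectives so that the positive multipliers have indices in $I\cup\{k\}$, where

$$I=\{1,\dots,s-1\},\qquad J=\{s,\dots,k-1\}.$$

By (N1) and compactness, every neighborhood $O$ of $p$ contains a neighborhood $O'$ of $p$ such that

$$x\in O',\quad y\in Q,\quad F(y)\le F(x)\quad\Longrightarrow\quad y\in O. \tag{2}$$

**Lemma 2.1.** Let $p$ be nondegenerate of order $s$. There are open neighborhoods $U'\subset U\subset Q$ of $p$, smooth bi-Lipschitz coordinates $(u,v)\in\mathbb R^{k-1}\times\mathbb R^{n-k+1}$ on $U$ vanishing at $p$, and a smooth function $\varphi(u)$ with the following properties, where $b=-\nabla\varphi$.

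(a) On $U$,
$$f_i=f_i(p)+u_i\quad(i<k),\qquad f_k=f_k(p)+\varphi(u)+|v|^2 .$$
Moreover, $b_i\ge c$ for $i\in I$, $b_J(p)=0$, the block $\varphi''_{JJ}$ is uniformly positive definite, and $u\mapsto(u_I,b_J)$ is bi-Lipschitz.

(b) If $x\in U'$, $y\in Q$, and $F(y)\le F(x)$, then $y\in U$, $h:=u(x)-u(y)\ge0$, and
$$\tfrac12\sum_{i\in I}b_i(x)h_i+\sum_{i\in J}b_i(x)h_i+c|h|^2+|v(y)|^2\le|v(x)|^2. \tag{3}$$

(c) The Pareto points in $U'$ are the points with $v=0$ and $b\ge0$. All of them are nondegenerate. Every other point of $U'$ is strictly dominated by a Pareto point.

**Proof.** (a) Every linear relation between the gradients at $p$ is a multiple of $\alpha$, and $\alpha_k>0$. Hence, the functions $u_i=f_i-f_i(p)$, $i<k$, can be completed to coordinates $(u,w)$. In any such coordinates, (1) gives $\partial_wf_k(p)=0$ and $\partial_{u_i}f_k(p)=-\alpha_i/\alpha_k$. Since $p$ is a critical point of $\alpha^TF$, condition (N3) says that the Hessian of $f_k$ in these coordinates is positive definite on $\{u_I=0\}$.

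In particular, $\partial_w^2f_k(p)$ is positive definite. The Morse lemma with parameters (Ref. 12, Appendix C.6) therefore replaces $w$ by coordinates $v$ in which $f_k$ has the stated form. The remaining assertions follow by continuity and the inverse function theorem. We take $U$ to be a small product of balls in $(u,v)$.

(b) Choose $U'$ by (2). With $u=u(x)$, the relation $F(y)\le F(x)$ means that $h\ge0$ and
$$\varphi(u-h)-\varphi(u)+|v(y)|^2\le|v(x)|^2.$$
By Taylor's formula and the definiteness of $\varphi''_{JJ}$,
$$\varphi(u-h)-\varphi(u)\ge b(x)^Th+c|h|^2-C|h_I|^2.$$
If $U$ is small, then $C|h_I|^2\le\frac12\sum_{i\in I}b_i(x)h_i$. This gives (3).

(c) By (a), a point $x\in U'$ is substationary exactly if $v(x)=0$ and $b(x)\ge0$. In this case, (3) forces $y=x$, so $x$ is a Pareto point satisfying (N1). Its multiplier is proportional to $(b(x),1)$, and (N2), (N3) follow from (a). If $x$ is not substationary, then some $y\in Q$ dominates it strictly. A minimizer of $\sum_if_i$ on $\{z\in Q:F(z)\le F(y)\}$ is a Pareto point which does the same. $\square$

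### 2.2. Sampling Algorithm

Let $\delta_j=2^{-j}$, and let $a\in[0,1)^n$ be the *position of the grid*. The *boxes of depth $j$* are those sets
$$Q\cap\big(a+\delta_j(l+[0,1]^n)\big),\qquad l\in\mathbb Z^n,$$
which have nonempty interior. Each box of depth $j\ge1$ lies in one box of depth $j-1$, its *parent*. Distinct boxes with the same parent are *siblings*. We consider the following realization of Algorithm 4.3 of Ref. 1, in which each step bisects all coordinates.

**Algorithm 2.1.** Fix $m\ge1$ and an initial depth $j_0\ge1$. For $j=j_0,j_0+1,\dots$, perform two steps.

*Step 1. Subdivision.* If $j=j_0$, let $\hat{\mathcal B}_j$ consist of all boxes of depth $j$. Otherwise, let it consist of the boxes whose parent lies in $\mathcal B_{j-1}$.

*Step 2. Selection.* In every box of $\hat{\mathcal B}_j$, draw $m$ test points uniformly, all draws being independent. Let $\mathcal B_j$ consist of the boxes having a test point which no other test point of this step dominates.

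Let $Q_j$ be the union of the boxes in $\mathcal B_j$. These sets are nonempty, compact, and nested. Thus, they converge in the Hausdorff distance to
$$Q_\infty=\bigcap_{j\ge j_0}Q_j .$$

**Lemma 2.2.**

(a) No point of $Q_\infty$ strictly dominates another point of $Q_\infty$.

(b) For every $y\in Q$, there is $y'\in Q_\infty$ with $f_i(y')\le f_i(y)+C\delta_{j_0}$ for all $i$.

**Proof.** (a) Let $y\in Q_\infty$ and $F(y)<F(x)$. For large $j$, a test point of a box in $\hat{\mathcal B}_j$ containing $y$ dominates all points of all boxes of depth $j$ containing $x$. Hence, $x\notin Q_j$.

(b) Put $y_{j_0-1}=y$. Given $y_{j-1}$, take a test point $x$ of a box in $\hat{\mathcal B}_j$ containing it, and take a nondominated test point $y_j$ with $F(y_j)\le F(x)$. Then, $y_j\in Q_j$ and $f_i(y_j)\le f_i(y_{j-1})+C\delta_j$. Any accumulation point of $(y_j)$ has the required property. $\square$

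**Comparison Events.** The competitors of a box depend on the whole history of the algorithm. To remove this dependence, we draw test points in advance for all boxes of all depths, whether or not they will be used.

**Definition 2.2.** A box is *exposed* if each of its test points is dominated by some test point of the same depth. It is *defeated* if each of its test points is dominated by a test point of a sibling.

Events of either kind at different depths are independent. They enclose the algorithm from both sides:

(E1) A box of $\hat{\mathcal B}_j$ which is not exposed belongs to $\mathcal B_j$.

(E2) A defeated box of depth $j\ge j_0$ does not belong to $\mathcal B_j$.

For (E2), observe that $\hat{\mathcal B}_j$ contains all siblings of each of its boxes.

## 3. Convergence and Loss of Pareto Points

In this section, $p$ is a nondegenerate Pareto point of order $s$, and $\gamma=(m-1)(s-1)$. We use the notation of Lemma 2.1 and fix an open neighborhood $W$ of $p$ whose closure lies in $U'$. We write $\delta=\delta_j$. For large $j$, all boxes meeting $W$ are full cubes contained in $U'$.

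We begin with the upper estimates. They have to be uniform as some of the multipliers tend to zero.

**Proposition 3.1.** The following holds for all large $j$.

(a) A box of depth $j$ containing a point $z\in\mathcal P\cap W$ is exposed with probability at most
$$C\prod_{i<k}\big(1+b_i(z)/\delta\big)^{-m}.$$

(b) If $m\ge2$, the expected number of exposed boxes of depth $j$ meeting $\mathcal P\cap W$ is at most $C\delta^\gamma$.

(c) Let $m\ge2$, $s=1$, and $R\ge1$. The expected number of exposed boxes of depth $j$ containing a point $z\in\mathcal P\cap W$ with $|z-p|\ge R\delta$ is at most $CR^{1-m}$.

**Proof.** (a) Let $B$ be the box, and let $y$ dominate $x\in B$. We have $|v(x)|\le C\delta$, $|b(x)-b(z)|\le C\delta$, and $b(z)\ge0$. Hence, (3) yields
$$\tfrac12\sum_{i<k}b_i(z)h_i+c|h|^2+|v(y)|^2\le C\delta^2+C\delta|h|.$$
It follows first that $|h|\le C\delta$, and then that
$$|v(y)|\le C\delta,\qquad 0\le h_i\le\frac{C\delta}{1+b_i(z)/\delta}\quad(i<k). \tag{4}$$

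This has two consequences. First, $y$ lies within $C\delta$ of $B$, so at most $M\le C$ boxes contain points dominating a point of $B$. Second, a fixed $y$ dominates at most the fraction
$$\theta=C\prod_{i<k}(1+b_i(z)/\delta)^{-1}$$
of the volume of $B$, because (4) confines each $u_i(x)$ to an interval of the indicated length.

If $B$ is exposed, assign to each of its test points a test point dominating it. There are at most $(mM)^m$ assignments, and only those without cycles can occur. Fix one of these. Reveal first the test points of the other boxes. Then reveal those of $B$, in an order in which each comes after the point assigned to it. Each of the $m$ required dominations has conditional probability at most $\theta$. Thus, $B$ is exposed with probability at most $(mM\theta)^m$.

(b) Choose a point $z_B\in\mathcal P\cap W$ in each box $B$ under consideration, and put $l_i=\lfloor b_i(z_B)/\delta\rfloor$ for $i\in J$. Since $(u_I,b_J)$ are bi-Lipschitz coordinates on $\{v=0\}$, each $l\in\mathbb N_0^J$ arises from at most $C\delta^{-(s-1)}$ boxes. By (a) and $b_I\ge c$, the expected number is at most
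$$C\,\delta^{-(s-1)}\,\delta^{m(s-1)}\sum_{l\in\mathbb N_0^J}\ \prod_{i\in J}(1+l_i)^{-m}. \tag{5}$$
The series converges for $m\ge2$.

(c) Now choose $z_B$ with $|z_B-p|\ge R\delta$. Since $I$ is empty, $1+l_i\ge cR$ for some $i\in J$. The corresponding part of (5) is at most $CR^{1-m}$. $\square$

For the lower estimate, we consider the $(s-1)$-dimensional manifold
$$Z=\{z\in W:\ v(z)=0,\ b_J(z)=0\}\subset\mathcal P,$$
which contains $p$. The position of a point $z$ within its box of depth $j-1$ is described by
$$\omega_j(z)=(z-a)/\delta_j\bmod2\ \in[0,2)^n.$$

**Proposition 3.2.** There is a nonempty open set $\Omega\subset(0,2)^n$ with the following property. If $z\in Z$ is close enough to $p$, $j$ is large, and $\omega_j(z)\in\Omega$, then $z$ lies in the interior of a box of depth $j$ which is defeated with probability at least $c\,\delta^{m(s-1)}$.

**Proof.** In the coordinates $(u,v)$, choose a vector $e$ with $e_i=0$ for $i\in I$, $e_i<0$ for $i\in J$, and $e_v\ne0$. Let $\nu$ be the corresponding tangent vector at $p$ in the original coordinates. We scale $e$ so that $|\nu|_\infty=1/16$. We assume that $\nu_1=1/16$; the other cases differ by a symmetry of the cube $[0,2]^n$. Put
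$$\Omega=\{\omega:\ |\omega-(31/32,1/2,\dots,1/2)|_\infty<1/128\}.$$

If $\omega_j(z)\in\Omega$, then $z$ is interior to a box $B$. The translate $B'$ of $B$ by $\delta$ in the first coordinate direction is a sibling of $B$. Define, in the coordinates $(u,v)$,
$$x^\circ=z-4\delta e,\qquad y^\circ=z+\delta e .$$
For $z$ near $p$ and small $\delta$, the positions of these points differ from $\omega_j(z)-4\nu$ and $\omega_j(z)+\nu$ by at most $1/128$. Therefore, $x^\circ\in B$ and $y^\circ\in B'$, each at distance at least $\delta/64$ from the boundary of its box.

Let $\eta>0$ be small. Let $X$ be the set of points whose coordinates $(u,v)$ all differ from those of $x^\circ$ by less than $\eta\delta$. For $x\in X$, let $Y(x)$ be the set of points $y$ with
$$0<u_i(x)-u_i(y)<\eta\delta^2\qquad(i\in I)$$
whose remaining coordinates differ from those of $y^\circ$ by less than $\eta\delta$. Since $u_I(x^\circ)=u_I(y^\circ)$, we have $X\subset B$ and $Y(x)\subset B'$ for small $\eta$.

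Every $y\in Y(x)$ dominates $x$ strictly. For $i\in I$, the inequality $f_i(y)<f_i(x)$ holds by definition. For $i\in J$,
$$f_i(x)-f_i(y)\ge(5|e_i|-2\eta)\delta>0.$$
Finally, since $b_J(z)=0$ and $v(z)=0$,
$$f_k(z+\xi)=f_k(z)-\sum_{i\in I}b_i(z)\xi_i+q_z(\xi)+O(|\xi|^3),$$
where $q_z(\xi)=\frac12\xi_u^T\varphi''(u(z))\xi_u+|\xi_v|^2$. Here, $q_z(e)\ge|e_v|^2$, and thus
$$f_k(x)-f_k(y)=15\,\delta^2q_z(e)+O(\eta\delta^2)+O(\delta^3)>0$$
for small $\eta$ and $\delta$.

With $\eta$ now fixed, $\operatorname{vol}X\ge c\delta^n$ and $\operatorname{vol}Y(x)\ge c\delta^{n+s-1}$. Hence, the $r$th test point of $B'$ dominates the $r$th test point of $B$ with probability at least $c\delta^{s-1}$. These events are independent for $r=1,\dots,m$. $\square$

Combining the two propositions, we obtain the main result.

**Theorem 3.1.** Let $p$ be a nondegenerate Pareto point of order $s$, and let $\gamma=(m-1)(s-1)$. For every sufficiently small open neighborhood $V$ of $p$, Algorithm 2.1 has the following properties.

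(a) If $\gamma>0$, then for all $a$ and $j_0$,
$$\Pr\big(Q_\infty\cap V=\mathcal P\cap V\big)\ge1-C\delta_{j_0}^\gamma .$$

(b) If $\gamma>0$, this rate is sharp: for all $j_0$,
$$\int_{[0,1)^n}\Pr\big(\mathcal P\cap V\not\subset Q_\infty\big)\,da\ge c\,\delta_{j_0}^\gamma .$$

(c) If $\gamma=0$, then for almost every $a$ and every $j_0$,
$$\Pr\big(\mathcal P\cap V\not\subset Q_\infty\big)=1.$$
If $s=1$, then for these $a$ the point $p$ itself is lost almost surely.

**Proof.** (a) By (2), we may assume that $V\subset W$ and that all points of $Q$ dominating a point of $V$ lie in $W$. By enlarging $C$, we may assume that $j_0$ is large.

Summing Proposition 3.1(b) over $j\ge j_0$ shows that, with probability at least $1-C\delta_{j_0}^\gamma$, no box of depth $j\ge j_0$ meeting $\mathcal P\cap W$ is exposed. In this case, (E1) and induction show that all these boxes are kept. Thus, $\mathcal P\cap W\subset Q_\infty$. By Lemma 2.1(c), every $x\in V\setminus\mathcal P$ is strictly dominated by a point of $\mathcal P\cap W$. Lemma 2.2(a) gives $x\notin Q_\infty$.

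For (b) and (c), let $V$ be so small that Proposition 3.2 applies on $Z\cap V$ for all $j\ge j_1$. Let $\sigma$ be the surface measure on $Z\cap V$, which for $s=1$ is the unit mass at $p$. Put
$$M_j(a)=\sigma\{z:\ \omega_j(z)\in\Omega\}.$$
A box of depth $j-1$ has $\sigma$-measure at most $C\delta_j^{s-1}$. Hence, Proposition 3.2 applies to at least $cM_j(a)\delta_j^{-(s-1)}$ boxes with distinct parents. These boxes are defeated independently, and by (E2) the defeat of any of them removes a point of $Z\cap V$. Since different depths are independent as well,
$$\Pr\big(Z\cap V\subset Q_\infty\big)\le\exp\Big(-c\sum_{j\ge\max(j_0,j_1)}M_j(a)\,\delta_j^\gamma\Big). \tag{6}$$

(b) If $a$ is uniformly distributed, then so is $\omega_j(z)$. Thus, $\int M_j(a)\,da$ is a positive constant independent of $j$. Keep only the first term of the sum in (6), use $1-e^{-t}\ge ct$ for bounded $t\ge0$, and integrate over $a$.

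(c) The doubling map of the torus is ergodic. Hence, for each $z$ and almost every $a$, we have $\omega_j(z)\in\Omega$ infinitely often. By Fubini's theorem, for almost every $a$ this holds for $\sigma$-almost every $z$. Then, $\sum_jM_j(a)=\infty$, and the right-hand side of (6) vanishes. For $s=1$, we have $Z=\{p\}$. $\square$

With a single test point, each individual Pareto point of order at least two is likely to survive, but holes appear everywhere.

**Corollary 3.1.** Let $s\ge2$, and let $V$ be as in Theorem 3.1. For every $m$, each $z\in\mathcal P\cap V$ belongs to $Q_\infty$ with probability at least $1-C\delta_{j_0}^{m(s-1)}$. Nevertheless, for $m=1$ and almost every $a$, the set $Q_\infty\cap\mathcal P\cap V$ is almost surely nowhere dense in $\mathcal P\cap V$.

**Proof.** For the first assertion, sum Proposition 3.1(a) along a nested sequence of boxes containing $z$. For the second, recall that all points of $\mathcal P\cap V$ are nondegenerate. Apply Theorem 3.1(c) to a countable dense set of them, each with a countable neighborhood basis. Almost surely, the complement of the closed set $Q_\infty$ is then dense in $\mathcal P\cap V$. $\square$

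**Remark 3.1.** The proof of Theorem 3.1(a) uses only that $\hat{\mathcal B}_{j_0}$ contains the boxes meeting $\mathcal P\cap W$. Under this condition, it also applies when the sampling algorithm starts from the output of another method, as recommended in Section 4.4 of Ref. 1.

## 4. Global Convergence, Realizations, and Limitations

We now pass to the entire Pareto set for strongly convex problems. Afterward, we show that neither the restriction to interior points nor the independence of the test points can simply be dropped.

### 4.1. Strongly Convex Problems

We make the following assumption.

(A) We have $k\ge2$, the Hessians of all $f_i$ are positive definite on $Q$, $\mathcal P\subset\operatorname{int}Q$, and $DF$ has rank $k-1$ on $\mathcal P$.

For strongly convex objectives on $\mathbb R^n$ with $n\ge k$ and $n>2k-4$, the rank condition holds after almost every linear perturbation (Ref. 10, Theorem 4.1).

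Under (A), each Pareto point is the unique minimizer of $\alpha^TF$ on $Q$ and is therefore nondegenerate. The points of order one are the minimizers $p_1,\dots,p_k$ of the individual objectives, which we call *anchors*. If $y$ dominates $x$, then $(x+y)/2$ dominates $x$ strictly. Hence, every point of $Q\setminus\mathcal P$ is strictly dominated, and $\mathcal P$ is compact.

Let $m\ge2$, and cover $\mathcal P$ by finitely many neighborhoods $W$ as in Section 3. For $R\ge1$, let $N_j(R)$ be the number of exposed boxes of depth $j$ containing a Pareto point at distance at least $R\delta_j$ from all anchors. Proposition 3.1(b), (c) gives, for large $j$,
$$\mathbb E\,N_j(R)\le C\big(R^{1-m}+\delta_j^{m-1}\big). \tag{7}$$

**Corollary 4.1.** Assume (A), and let $m\ge2$.

(a) For almost every $a$, almost surely no anchor belongs to $Q_\infty$.

(b) Let $0<\rho\le1$. With probability at least $1-C(\delta_{j_0}/\rho)^{m-1}$, the set $Q_\infty$ contains all Pareto points at distance at least $\rho$ from the anchors. Here, $C$ does not depend on $\rho$.

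(c) For every open neighborhood $O$ of the anchors,
$$\Pr\big(Q_\infty\setminus O=\mathcal P\setminus O\big)\ge1-C\delta_{j_0}^{m-1}.$$
For small $O$, this rate is attained on average over $a$, whatever the value of $k$.

**Proof.** Part (a) is Theorem 3.1(c). In (b), we may assume that $j_0$ is large and $\delta_{j_0}\le\rho$. Then, sum (7) with $R=\rho/\delta_j$ over $j\ge j_0$, and use (E1).

For (c), cover $\mathcal P\setminus O$ by finitely many neighborhoods $V$ from Theorem 3.1(a). Each has $\gamma\ge m-1$. The part $K$ of $Q$ outside $O$ and these neighborhoods is compact and consists of strictly dominated points. Thus, there is $\eta>0$ such that each $x\in K$ admits $y\in Q$ with $f_i(y)\le f_i(x)-\eta$ for all $i$. By Lemma 2.2, $K\cap Q_\infty=\emptyset$ for large $j_0$. This proves the estimate. Its sharpness follows from Theorem 3.1(b) at the minimizer of $f_1+f_2$, which has order two. $\square$

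### 4.2. Protecting the Anchors

Corollary 4.1 suggests a modification which needs neither derivatives nor constants of the problem.

**Algorithm 4.1.** Proceed as in Algorithm 2.1. In Step 2, choose in addition, for each $i$, a test point with the smallest value of $f_i$. Keep also all boxes of $\hat{\mathcal B}_j$ within distance $j^2\delta_j$ of one of these $k$ points.

The rule protects at most $k(2j^2+3)^n$ boxes in step $j$. This number is polylogarithmic in $1/\delta_j$.

**Corollary 4.2.** Assume (A), and let $m\ge2$. For every $a$, with probability at least $1-Cj_0^{3-2m}$, all coverings $Q_j$ of Algorithm 4.1 contain $\mathcal P$ and converge to $\mathcal P$ in the Hausdorff distance.

**Proof.** We may assume that $j_0$ is large. By (7), with the stated probability, $N_j(j^2/2)=0$ for all $j\ge j_0$. We work on this event.

Suppose inductively that all boxes of depth $j$ meeting $\mathcal P$ belong to $\hat{\mathcal B}_j$. Then, some test point satisfies $f_i\le f_i(p_i)+C\delta_j^2$. By strong convexity, the test point chosen for $f_i$ lies within $C\delta_j$ of $p_i$. Consequently, every box containing a Pareto point within $j^2\delta_j/2$ of an anchor is protected. The other boxes meeting $\mathcal P$ are not exposed, so they are kept too. This proves $\mathcal P\subset Q_\infty$.

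Every $x\in Q\setminus\mathcal P$ is strictly dominated by a Pareto point. For large $j$, the boxes containing $x$ therefore have no nondominated test point. They are not protected either, since $j^2\delta_j\to0$. Hence, $Q_\infty=\mathcal P$. $\square$

### 4.3. Pareto Points on the Boundary

One purpose of the sampling algorithm in Ref. 1 is to detect Pareto points on $\partial Q$. By Lemma 2.2(b), their objective values are attained up to an excess of $O(\delta_{j_0})$. However, the points themselves are not retained if they are optimal only because of the constraint.

**Proposition 4.1.** Let $k<n$ and $a=0$, and suppose that $z\in Q$ is not substationary. Then, for all $m$ and $j_0$, Algorithm 2.1 satisfies $\Pr(z\in Q_\infty)=0$.

**Proof.** The cone $\{\nu:DF(z)\nu<0\}$ is nonempty. Since $\ker DF(z)\ne\{0\}$, it contains a line, so it lies in no closed orthant. For each orthant, fix a vector of the cone outside it.

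Let $B\ni z$ be a box of small side length $\delta$. Seen from the center of its parent, $B$ occupies an orthant. The corresponding vector $\nu$ points out of $B$ through a facet shared with a sibling $B'$. Let $w$ be the center of this facet. For small fixed $t>0$ and still smaller fixed $\eta>0$, the balls of radius $\eta\delta$ around $w-t\delta\nu$ and $w+t\delta\nu$ lie in $B$ and $B'$, respectively. For $x$ in the first ball and $y$ in the second,
$$F(y)-F(x)=2t\delta\,DF(z)\nu+O(\eta\delta)+O(\delta^2)<0.$$
Thus, $B$ is defeated with probability at least $c$.

There are at most $2^n$ nested sequences of boxes, one of each depth, containing $z$. Each of them almost surely includes a defeated box of depth at least $j_0$. If $z\in Q_\infty$, however, one of these sequences is kept at every step, contrary to (E2). $\square$

### 4.4. Common Test Patterns

It is convenient to fix a pattern $T\subset[0,1]^n$ and to use the test points $a+\delta_j(l+T)$ in the box with index $l$. This includes box centers, regular grids, and a random pattern drawn once for all boxes. The treatment of boxes cut by $\partial Q$ will play no role. We show that no such pattern can replace two independent points.

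**Proposition 4.2.** Let $k=2\le n$, and let $m$ be arbitrary. There is a nonempty set of problems satisfying (A), open in the $C^2(Q)$ topology, with the following property. Each of these problems has a Pareto point $p$ of order two such that, for all large $j_0$, all $a$, and all patterns of $m$ points, the first selection step removes a Pareto point within $C\delta_{j_0}$ of $p$.

**Proof.** Let $\xi=x-(1/2,\dots,1/2)$, $L=10(m+1)$, and $\Lambda(\xi)=\xi_n+L\xi_1$. Consider
$$f^0_{1,2}(x)=\tfrac12\Lambda(\xi)^2+\tfrac12\sum_{i<n}\xi_i^2\pm\frac{\xi_1}{4L}.$$
The Pareto set of this problem is a segment in $\operatorname{int}Q$ with direction $\tau=(1,0,\dots,0,-L)$. Note that $\Lambda(\tau)=0$.

Let $F$ be within a small distance $\eta$ of $F^0$ in $C^2(Q)$. Then, (A) holds, and $\mathcal P$ is the curve of minimizers $x(\lambda)$ of $\lambda f_1+(1-\lambda)f_2$, $0\le\lambda\le1$. Its derivative
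$$x'(\lambda)=-\big(\lambda f_1''+(1-\lambda)f_2''\big)^{-1}(\nabla f_1-\nabla f_2)$$
is close to $-\tau/(2L)$. Hence, $\mathcal P$ can be parametrized by $x_1$, with $|dx/dx_1|\le2L$ and $|d\Lambda/dx_1|\le1$.

We require in addition that $\partial_nf_1$ have opposite nonzero signs at $x(1/4)$ and $x(3/4)$. This is an open condition. It holds for $f_{1,2}=f^0_{1,2}\pm\eta'\xi_1\xi_n$ with small $\eta'>0$. Indeed, in that case $\xi_1$ has the sign of $1-2\lambda$ at $x(\lambda)$, and stationarity gives $\partial_nf_1=2(1-\lambda)\eta'\xi_1$ there. For every $F$ in the resulting open set, the intermediate value theorem and (1) give a point $p=x(\lambda)$, $1/4<\lambda<3/4$, with
$$\partial_nf_1(p)=\partial_nf_2(p)=0. \tag{8}$$

Let $\delta=\delta_{j_0}$ be small. There is $\omega\in(0,1)$ at distance at least $1/(2m+2)$ from the first coordinates of all points of $T$. Choose $z\in\mathcal P$ with $0\le z_1-p_1<\delta$ and $(z_1-a_1)/\delta\equiv\omega\pmod1$. Then, $|z-p|\le2L\delta$ and $|\Lambda(z-p)|\le\delta$.

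Let $x$ be a test point of any box containing $z$, so that $L|x_1-z_1|\ge5\delta$. Let $x^\pm$ be its translates by $\pm\delta$ in the $n$th coordinate direction. They are test points of the neighboring boxes. For $w$ on the segment from $x^-$ to $x^+$,
$$\Lambda(w-p)=L(x_1-z_1)+(w_n-z_n)+\Lambda(z-p)$$
has modulus at least $2\delta$ and the sign of $x_1-z_1$. Since $\partial_nf_i^0=\Lambda(\xi)$, it follows from (8) that
$$|\partial_nf_i(w)-\Lambda(w-p)|\le C\eta|w-p|\le\delta\qquad(i=1,2),$$
provided that $\eta$ is small in terms of $n$ and $L$.

Thus, both objectives are strictly monotone on the segment, in the same direction, and one of $x^\pm$ dominates $x$. All boxes containing $z$ are discarded. $\square$

## 5. Examples

We illustrate the results by two problems whose Pareto sets are known explicitly.

**Example 5.1.** Let $n\ge3$ and $f_i(x)=|x-p_i|^2$, $i=1,2,3$, where $p_1,p_2,p_3\in\operatorname{int}Q$ are not collinear. Then, (A) holds and $\mathcal P$ is the triangle with these vertices. The multipliers are the barycentric coordinates.

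For $m=2$, the probability of failure of Algorithm 2.1, averaged over $a$, is of exact order $\delta_{j_0}^2$ near an inner point of the triangle. Near an inner point of an edge, it is of exact order $\delta_{j_0}$. For almost every $a$, the three vertices are lost almost surely. Algorithm 4.1 converges to the whole triangle with probability $1-O(1/j_0)$.

**Example 5.2.** The exceptional grid positions in Theorem 3.1(c) do occur. Let $n=k=2$, $m=1$, $a=0$, and
$$f_{1,2}(x)=(x_2-\tfrac12)^2\pm x_1 .$$
Here, $\mathcal P=\{x\in Q:x_2=1/2\}$ is a grid line, and its points in $\operatorname{int}Q$ are nondegenerate of order two.

Over each dyadic interval of length $\delta_j$, two boxes are adjacent to $\mathcal P$. Suppose that at least one of them belongs to $\hat{\mathcal B}_j$. Among the test points used in these boxes, let $x$ be the one closest to $\mathcal P$. A test point $y$ dominating $x$ is strictly closer to $\mathcal P$ and satisfies $|y_1-x_1|\le\delta_j^2$. Thus, it lies over a neighboring interval, and both $x_1$ and $y_1$ are within $\delta_j^2$ of the common endpoint.

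This has probability $O(\delta_j^2)$ per interval and $O(\delta_j)$ per step. By induction, $\mathcal P\subset Q_\infty$ with probability at least $1-C\delta_{j_0}$.

## 6. Conclusions

We have determined how many independent random test points per box the sampling algorithm needs near a nondegenerate interior Pareto point. For almost every grid position, the answer is two if at least two multipliers are positive, and no fixed number suffices otherwise. Under assumption (A), protecting the individual minimizers yields convergence to the entire Pareto set with high probability, without bounds and without revisiting discarded boxes.

The estimates are asymptotic in the initial box size. We have not quantified the dependence of the constants on the dimension or on the conditioning, so more test points may well be advisable on coarse grids. For nonconvex problems, it remains to analyze the points where different branches of the Pareto front meet, since (N1) fails there.
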